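# A short proof of the O(n log n) bound for the centdian subtree on tree networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tamir, Puerto and Pérez-Brito showed that a subtree of prescribed length (partial edges allowed) minimizing the weighted centdian objective on a tree network with $n$ nodes can be found in $O(n\log n)$ time. This paper gives a short, elementary proof for arbitrary nonnegative weights. Four applications of one pairing argument replace sorted matrix searching and parametric search over sorting networks. The fact that some optimal subtree contains a given point centdian follows from a single inequality. The algorithm is deterministic, and time is counted in arithmetic operations and comparisons.

*Keywords:* Location; Tree networks; Centdian; Nestedness; Prune and search

## 1. Introduction

The location of path and tree shaped facilities has been studied mainly under the median and center criteria; see Hakimi et al. [6] and the survey of Puerto et al. [11]. The centdian criterion, due to Halpern in 1976 [7], balances the two. For a subtree of given length in a tree network, linear time algorithms were obtained by Shioura and Shigeno in 1997 [14] for the unweighted center, by Tamir in 1998 [15] for the weighted median, and by Bhattacharya et al. in 2009 [1] for the weighted center.

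Tamir, Puerto and Pérez-Brito in 2002 [17] solved the weighted centdian subtree problem in $O(n\log n)$ time. We know of no other proof of this bound. They minimize a convex function of the covering radius by searching two implicit sets of $O(n^2)$ candidates. The first search uses sorted matrices [5]. The second uses a procedure of Megiddo and Tamir [10], accelerated by Cole's technique [3], which rests on sorting networks of logarithmic depth. A perturbation argument with several cases then gives the *nestedness property*: some optimal subtree contains a given point centdian. Nestedness for the more general ordered median objectives was later studied by Puerto and Tamir [12] and by Rozanov and Tamir [13].

In this paper we prove the same bound and the same nestedness property by simpler means. We keep the plan of [17]: fix a root, take the radius as the parameter, and greedily expand the subtree forced by that radius. We do not assume any result of [17]. The simplifications are these.

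* The value of the greedy solution has a closed formula, which also proves its optimality.
* This formula consists of four layers of maxima or minima, with $O(n\log n)$ entries in all. Each layer is resolved by pairing lines and testing the median crossing point.
* Nestedness follows by joining a subtree to the point centdian and averaging the result with that point.

The pairing step is the classical one of Megiddo [9] and Dyer [4], and pruning guided by a parametric test was applied to the center subtree in [1]. The splitting of intervals into dyadic blocks is the standard segment tree device. Our averaging construction takes the place of the linear programming relaxation in [17]. A different interpolation between subtrees appears in Tran et al. [18]. Apart from sorting and textbook routines for tree centroids and envelopes of lines, we use only the fact that the median of $m$ numbers can be found in $O(m)$ time [2].

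Section 2 formulates the problem and proves convexity. Section 3 evaluates the objective for a fixed radius. Section 4 finds the best radius and removes the restriction to a root, and Section 5 concludes.

## 2. Formulation of the problem

Let $T=(V,E)$ be a tree with nodes $v_1,\dots,v_n$ and positive edge lengths. Let $A(T)$ be the set of all points on its edges. We write $P[x,y]$ for the path between two points and $d(x,y)$ for its length. A *subtree* is a nonempty closed connected subset of $A(T)$, and $|X|$ denotes the total length of a set $X$. We identify a point $x$ with the subtree $\{x\}$.

Each node $v_i$ has weights $u_i,w_i\ge0$. For a subtree $X$ put
$$M(X)=\max_i u_i\,d(v_i,X),\qquad S(X)=\sum_i w_i\,d(v_i,X),\qquad C(X)=M(X)+S(X).$$
Given $0<L<|A(T)|$, the *centdian subtree problem* asks for a subtree $X$ with $|X|\le L$ that minimizes $C(X)$. The coefficients of a convex combination of $M$ and $S$ can be absorbed in the weights. A *point centdian* is a minimizer of $C$ over $A(T)$. Arithmetic operations and comparisons take unit time.

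We first consider *rooted* subtrees, those containing a prescribed point. After inserting a node of zero weights if necessary, we may take this point to be $v_1$ and root $T$ there. Let $e_j$ be the edge from $v_j$ to its parent and $l_j$ its length. Let $V_j$ be the set of descendants of $v_j$, including $v_j$, and let $W_j=\sum_{v_i\in V_j}w_i$. By one sort, with ties broken by depth, we number the nodes so that parents precede their children and
$$W_2\ge W_3\ge\dots\ge W_n\ge W_{n+1}:=0 .$$

Put $P_i=P[v_1,v_i]$ and $d_i=|P_i|$. For $b\le d_i$, let $P_i[b]$ be the initial segment of $P_i$ of length $\max\{b,0\}$. A rooted subtree $X$ meets $P_i$ in an initial segment, so
$$d(v_i,X)=d_i-|X\cap P_i|. \tag{1}$$

**Proposition 1.** *Let $X,Y$ be rooted subtrees and $0\le\theta\le1$. There is a rooted subtree $Z$ with $|Z|\le\theta|X|+(1-\theta)|Y|$ and*
$$F(Z)\le\theta F(X)+(1-\theta)F(Y)\qquad\text{for }F=M,S,C.$$

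**Proof.** Let $b_i=\theta|X\cap P_i|+(1-\theta)|Y\cap P_i|$ and $Z=\bigcup_iP_i[b_i]$. By (1),
$$d(v_i,Z)\le d_i-b_i=\theta\, d(v_i,X)+(1-\theta)\,d(v_i,Y),$$
which gives the inequalities for $M$, $S$ and $C$. Now form the union in the order $i=1,\dots,n$. If $v_k$ is the parent of $v_j$, then $P_j[b_j]$ extends the earlier segment $P_k[b_k]$ by
$$b_j-b_k=\theta|X\cap e_j|+(1-\theta)|Y\cap e_j|.$$
Summing over $j$ gives the bound on $|Z|$. $\square$

For $z\ge0$ define
$$f(z)=\inf\{S(X): X\text{ rooted},\ |X|\le L,\ M(X)\le z\},\qquad g(z)=z+f(z),$$
with $\inf\emptyset=\infty$. The function $f$ is nonincreasing, and Proposition 1 shows that $f$ and $g$ are convex.

Every rooted $X$ with $|X|\le L$ satisfies $C(X)\ge g(M(X))$, while a subtree attaining $f(z)$ has cost at most $g(z)$. To solve the rooted problem it therefore suffices to find a minimizer $z$ of $g$ and a subtree attaining $f(z)$.

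## 3. Greedy computation of $f(z)$

For $z\ge 0$ let $a_i(z)=d_i-z/u_i$ if $u_i>0$, and $a_i(z)=0$ otherwise. By (1), a rooted subtree $X$ satisfies $M(X)\le z$ if and only if it contains
$$T(z)=\bigcup_iP_i[a_i(z)].$$
Since $P_i$ uses $e_j$ exactly when $v_i\in V_j$, the length of $T(z)\cap e_j$ is
$$t_j(z)=\min\bigl\{l_j,\ \max\{0,\ h_j(z)-d_j+l_j\}\bigr\},\qquad\text{where } h_j(z)=\max_{v_i\in V_j}a_i(z). \tag{2}$$
Let $T_k$ be the subtree $\{v_1\}\cup e_2\cup\dots\cup e_k$, and put $L_k(z)=|T(z)\cup T_k|$. Then
$$L_1(z)=\sum_{j=2}^n t_j(z),\qquad L_k(z)=L_{k-1}(z)+l_k-t_k(z)\quad(k\ge2). \tag{3}$$

If $L_1(z)>L$, then $f(z)=\infty$. Otherwise the *greedy algorithm* starts from $T(z)$ and fills $e_2,e_3,\dots$ in turn, each in the direction away from the root. It stops when the length reaches $L$, possibly inside an edge. The result is a rooted subtree, because parents precede their children.

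### 3.1. Validity and a closed formula

**Proposition 2.** *If $L_1(z)\le L$, then the greedy subtree attains $f(z)$, and*
$$f(z)=\sum_{k=2}^n(W_k-W_{k+1})\max\{0,\ L_k(z)-L\}. \tag{4}$$

**Proof.** For a rooted subtree $X$, equation (1) and summation by parts give
$$S(X)=\sum_{j=2}^nW_j\,|e_j\setminus X|=\sum_{k=2}^n(W_k-W_{k+1})\,|T_k\setminus X|.$$
If $X\supseteq T(z)$ and $|X|\le L$, then
$$|T_k\setminus X|=|T_k\cup X|-|X|\ge\max\{0,\ L_k(z)-L\}.$$
The greedy subtree has length $L$, and for each $k$ it either contains $T_k$ or is contained in $T(z)\cup T_k$. In both cases equality holds. $\square$

Thus $g$ is finite exactly on a closed half-line, where it is continuous and piecewise linear. For $z\ge M(v_1)$ the function $f$ is finite and constant. Hence $g$ has a smallest minimizer $z^*$, and $0\le z^*\le M(v_1)$.

### 3.2. Testing a value of $z$

To *test* $z\ge0$ is to decide whether $z^*\le z$.

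**Proposition 3.** *A test takes $O(n)$ time, and so does the greedy algorithm.*

**Proof.** Each $h_j$ is the maximum of $a_j$ and the functions $h_i$ of the children $v_i$ of $v_j$. So (2)–(4) can be evaluated, and the greedy subtree built, in $O(n)$ time.

By convexity, $z^*\le z$ if and only if $L_1(z)\le L$ and the right derivative of $g$ at $z$ is nonnegative. To obtain this derivative, carry the pair (value, right derivative) through the evaluation. Linear operations act on both entries, and a maximum or minimum selects the lexicographically larger or smaller pair. $\square$

## 4. Finding an optimal subtree

We solve the rooted problem first, and then show that a point centdian can serve as the root.

Call an interval $I=(\alpha,\beta]$ with $\alpha\ge0$ a *bracket* if it contains $z^*$. A test at $\mu\in(\alpha,\beta)$ tells us which of $(\alpha,\mu]$ and $(\mu,\beta]$ is a bracket. The next statement is the pairing step of [4,9], run on many lists at once.

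**Proposition 4.** *Suppose we are given a bracket and nonempty lists of affine functions of $z$, with $N$ entries in all. In $O(N+n\log N)$ time we can find a bracket $I$ inside the given one and, for each list, an entry that is maximum in that list throughout $I$. The same holds for minima.*

**Proof.** Let $m$ be the number of entries in lists that still have at least two entries. Split each such list into disjoint pairs, leaving at most one entry over. This gives at least $m/3$ pairs.

Consider the pairs whose lines have different slopes and cross in the interior of the bracket. If there are any, test the median of their crossing points and shrink the bracket. Now at most half of all pairs cross in its interior. In each of the other pairs, one entry is at least as large as its partner throughout the bracket, and we delete the partner.

This round costs $O(m+n)$ and reduces $m$ by at least $m/6$. After $O(\log N)$ rounds, of total cost $O(N+n\log N)$, every list has one entry. For minima, change signs. $\square$

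**Theorem 1.** *An optimal rooted subtree, of length exactly $L$, can be found in $O(n\log n)$ time.*

**Proof.** By Propositions 2 and 3 it suffices to find $z^*$. Test $0$. If $z^*>0$, start with the bracket $(0,M(v_1)]$.

Write the nodes in depth-first preorder, so that every $V_j$ is an interval. For each $q=0,\dots,\lceil\log_2n\rceil$, cut this sequence into consecutive *blocks* of $2^q$ nodes, the last possibly shorter. The blocks have total size $O(n\log n)$. Each $V_j$ is the union of the maximal blocks it contains. There are at most two of these for each $q$, and they can be listed in $O(\log n)$ time.

Now apply Proposition 4 four times. A function that has become affine on the bracket stays so as the bracket shrinks.

1. For every block $B$, take the list $\{a_i: v_i\in B\}$. Let $a_B$ be the selected maximum.
2. For every $j\ge2$, take the list consisting of $0$ and the functions $a_B-d_j+l_j$, where $B$ runs over the $O(\log n)$ blocks forming $V_j$. Let $r_j$ be the selected maximum.
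3. For every $j\ge2$, select the minimum of $\{l_j,r_j\}$. By (2), this is $t_j$. All the $L_k$ are now affine on the bracket, and (3) gives their coefficients in $O(n)$ time.
4. For every $k\ge1$, select the maximum of $\{0,L_k-L\}$.

Each application has $N=O(n\log n)$, so the total time is $O(n\log n)$.

Let $I=(\alpha,\beta]$ be the final bracket. We claim that $z^*=\beta$. Suppose instead that $z^*$ is interior to $I$. The affine function $L_1-L$ does not change sign on $I$ and is nonpositive at the interior point $z^*$, so it is nonpositive throughout $I$. By (4) and step 4, $g$ is then finite and affine on $I$. Having an interior minimizer, it is constant on $I$. This contradicts the choice of $z^*$ as the smallest minimizer. $\square$

**Theorem 2.** *Let $c$ be any point centdian. For every subtree $X$ there is a subtree $Z$ containing $c$ with $|Z|\le|X|$ and $C(Z)\le C(X)$.*

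**Proof.** We may assume that $c\notin X$ and $s=|X|>0$, since otherwise $Z=X$ or $Z=\{c\}$ will do. Let $x$ be the point of $X$ nearest to $c$. Put $\delta=d(c,x)$ and $Y=X\cup P[c,x]$.

We claim that every function of the form $F(\cdot)=\max_i\gamma_i\,d(v_i,\cdot)$, with all $\gamma_i\ge0$, satisfies
$$F(X)-F(Y)+F(c)-F(x)\ \ge\ \frac{\delta}{s}\,\bigl(F(x)-F(X)\bigr). \tag{5}$$
Choose $k$ with $F(x)=\gamma_k\,d(v_k,x)$, and note that enlarging a subtree cannot increase $F$.

* If $x\notin P[c,v_k]$, then $x$ is also the point of $X$ nearest to $v_k$, so $F(X)=F(x)$. Then (5) reads $F(c)\ge F(Y)$, which holds because $c\in Y$.
* If $x\in P[c,v_k]$, then $F(c)-F(x)\ge\gamma_k\delta$. Also $F(x)-F(X)\le\gamma_ks$, because $d(v_k,x)\le d(v_k,X)+s$. Together with $F(X)\ge F(Y)$, these give (5).

The function $M$ and each term of $S$ have this form, and (5) is additive in $F$. So (5) holds for $C$. Using $C(c)\le C(x)$ on both sides, we obtain
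$$C(X)-C(Y)\ge\frac{\delta}{s}\bigl(C(c)-C(X)\bigr),\qquad\text{that is,}\qquad \frac{s}{s+\delta}\,C(Y)+\frac{\delta}{s+\delta}\,C(c)\le C(X).$$
Root the tree at $c$ and apply Proposition 1 to $Y$ and $\{c\}$ with $\theta=s/(s+\delta)$. Since $|Y|=s+\delta$, the resulting $Z$ has $|Z|\le s$ and $C(Z)\le C(X)$. $\square$

A point centdian can be computed in linear time [16]. For completeness we prove the weaker bound that we need, by the centroid search that Kariv and Hakimi [8] used for the center.

**Proposition 5.** *A point centdian can be found in $O(n\log n)$ time.*

**Proof.** Each $d(v_i,\cdot)$, and hence $C$, is convex along every path. Given a node $v$, fix a node $v_k$ attaining $M(v)$. As we leave $v$, the function $M$ can decrease only in the branch containing $v_k$, and $S$ only in a branch carrying more than half of the total $w$-weight. Compute the initial slope of $C$ in these at most two branches, in $O(n)$ time. By convexity, if no slope is negative then $v$ is a point centdian. Otherwise every point centdian lies in the branch of negative slope.

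Maintain a subtree $H$, made of whole edges, that contains all point centdians; initially $H=A(T)$. While $H$ has $m\ge2$ edges, apply the step above at a centroid of $H$. This is a node whose removal leaves components with at most half of the nodes of $H$ each, and it is found in linear time. Unless the step returns a point centdian, intersect $H$ with the branch found, which leaves at most $(m+1)/2$ edges.

After $O(\log n)$ steps one edge remains. On it, $C$ is the maximum of the $n$ affine functions $S(\cdot)+u_i\,d(v_i,\cdot)$. Sorting them by slope yields their upper envelope, and its minimum, in $O(n\log n)$ time. $\square$

**Theorem 3.** *For a tree network with $n$ nodes, nonnegative weights $u_i,w_i$ and $0<L<|A(T)|$, an optimal centdian subtree can be found in $O(n\log n)$ time. Moreover, every point centdian lies in an optimal subtree of length $L$.*

**Proof.** By Theorem 2, a subtree that is optimal among those containing a given point centdian is optimal among all subtrees of length at most $L$. Theorem 1 finds such a subtree, of length $L$, and Proposition 5 supplies a point centdian. $\square$

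**Remark.** The description of the breakpoints of $f$ in [17, Theorem 1] was not needed, but it follows from (2)–(4). Let $R$ consist of the numbers $u_i(d_i-d_j)$ with $v_i\in V_j$, together with those quotients $(d_i-d_j)/(1/u_i-1/u_j)$ that are defined. Between consecutive elements of $R$, every $t_j$ is affine, and hence so is every $L_k$. Each $L_k$ contributes at most one breakpoint there, and $L_n$ is constant. So $f$ has at most $n-1$ breakpoints between them.

## 5. Conclusion

We have reproved the $O(n\log n)$ time bound and the nestedness property of [17] in full generality. One averaging construction gives the convexity of the parametric problem and, with inequality (5), the choice of the root. One pairing step, applied to the four layers of formulas (2)–(4), finds the optimal radius. The algorithm uses $O(n\log n)$ storage. Whether the time can be made linear, as it can for the center and median criteria separately, is not settled here.
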